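# The Data Size Needed to Exclude Deceptive Rules When the Variables Have Unequal Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a data set of $n$-dimensional Boolean vectors, each marked true or false. A conjunction of literals is an $(a_1,a_0)$-good rule if it holds in at least a fraction $a_1$ of the true examples and in at most a fraction $a_0$ of the false ones. Haraguchi and Yagiura bounded the data size beyond which such rules no longer arise by chance, assuming pointwise density bounds relative to the uniform distribution. We replace the uniform distribution by an arbitrary product distribution.

Let $a_1\le 1/5$. Fix the density bounds and a positive ratio $a_0/a_1$ for which they exclude genuine good rules. We prove an upper bound of order $\Lambda/a_1$, where $\Lambda$ is an explicit entropy of the variables that remain after the rarest ones are cut off. It can stay bounded as $n\to\infty$ even though the expected number of good rules diverges. For every product distribution with no atom larger than $a_1a_0$, we prove a lower bound of the same form, with the cutoff level changed by a constant factor. We also obtain the leading constant when $a_1$ and the biases tend to $0$, the atoms are smaller than every power of $a_1$, and the biases have a gap at the cutoff.

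**Keywords:** frequent/infrequent patterns, deceptive rules, product distributions, sample complexity, probabilistic analysis.

## 1 Introduction

Let $X_1$ be a multiset of $m_1$ true examples and $X_0$ a multiset of $m_0$ false examples, all in $\{0,1\}^n$. A *pattern* $r=(J,b)$ prescribes values $b\in\{0,1\}^J$ to a set $J$ of variables, and it *appears* in $x$ if $x|_J=b$. It is *$a_1$-frequent* if it appears in at least $a_1m_1$ true examples, and *$a_0$-infrequent* if it appears in at most $a_0m_0$ false examples. A pattern with both properties is a *good rule*. A small data set has good rules even when the distributions behind it have none. We ask how many examples make these *deceptive* rules disappear.

Haraguchi and Yagiura [7] studied this question for independent examples whose distributions satisfy $P_1(x)\le p$ and $P_0(x)\ge q$ for all $x$. Let $E^*$ be the expected number of good rules. Their main result [7, Theorem 6] takes margins $0<t\le a_1(1-e^{-2})$ and $0<s\le q(a_1-t)/p-a_0$, and gives $E^*\le n\varepsilon$ when

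$$
m_1\ge \frac{n\ln(2n)-\ln\varepsilon}{\min\{a_1,2t^2\}},\qquad
m_0\ge \frac{k_0\ln(2n)-\ln\varepsilon}{2s^2},\qquad k_0=\log_2\frac{2^nq}{a_0+s}. \tag{1}
$$

They left tighter bounds as future work.

The condition on $s$ is restrictive. If the variables are independent and each equals $1$ with probability $0.4$, then $q/p\le(2/3)^n$, so for fixed $a_0>0$ and large $n$ the theorem does not apply. In this paper, we assume instead that $P_1\le\alpha Q$ and $P_0\ge\beta Q$ for an arbitrary product distribution $Q$, and we study the probability $P^*$ that a good rule exists.

Put $\gamma=\alpha a_0/(\beta a_1)$. Discard the most biased variables for as long as the probability that all of them take their majority values stays at least $\tau$. Section 2.1 assigns an explicit entropy $\Lambda(\tau)$ to the remaining variables. For $a_1\le1/5$, fixed $\alpha,\beta$, fixed $\gamma\in(0,1)$ and a small fixed $\delta>0$, Theorem 6 below shows the following.

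* For every $Q$, a number of true and of false examples of order $\Lambda((1+\delta)\gamma)/a_1$ is sufficient.
* For every $Q$ with $\max_xQ(x)\le a_1a_0$, there are admissible $P_1,P_0$ for which a number of false examples of order $\Lambda((1-\delta)(1-\mu_1)\gamma)/a_1$ is necessary. Here $\mu_1\le1/2$ is the largest probability of a minority value, and only sizes with $a_1m_1$ and $a_1m_0$ above a constant are considered. If $\alpha=\beta=1$, then $P_1=P_0=Q$.

The constants do not depend on $n$, $Q$ or $a_1$. The two bounds have the same order for equal biases and for the power laws of Section 3. For the latter, the needed size stays bounded as $n\to\infty$, whereas $E^*\le1$ requires a size linear in $n$. Thus no estimate of $E^*$ can give the right answer in general. Under further asymptotic conditions, Theorem 7 determines the leading constant.

The journal paper [8] continues the study in [7] and also derives an upper bound. A union bound over all $3^n$ patterns, as in [3], gives $O(n/a_1)$ in our setting. Toivonen [13] and Riondato and Upfal [12] give sufficient sample sizes for estimating the frequencies of itemsets, which contain no negated variables. Kirsch et al. [10] use independent items with unequal frequencies as a null model for itemsets of a given size. Benedek and Itai [1] relate learning under a fixed distribution to covering numbers, and Holzman, Moran and Shlimovich [9] study uniform estimation in product spaces. These two works allow the learner or estimator to be chosen, whereas we must control every pattern that looks good in the data. The closest two-sided results that we know for arbitrary biases are those of Cohen and Kontorovich [5] and of Blanchard and Voráček [2]. They concern the frequencies of single variables, while our patterns may have any size.

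Several of our tools are standard. The upper bound uses bracketing [14], with a split into large and small coordinates similar to the one for Rademacher sums [11]. The lower bound uses Gilbert's greedy packing [6] and, as in Sudakov's inequality [14], the principle that many well separated sets force a large deviation.

## 2 Probabilistic Analyses

### 2.1 Preliminaries

We work under two assumptions, and call the pair $(P_1,P_0)$ a *domain*.

**Assumption 1** *The $m_1\ge1$ true examples have distribution $P_1$, the $m_0\ge1$ false examples have distribution $P_0$, and all examples are independent.*

**Assumption 2** *For constants $0<\beta\le1\le\alpha$ and all $x\in\{0,1\}^n$,*
$$P_1(x)\le\alpha Q(x),\qquad P_0(x)\ge\beta Q(x),\qquad Q(x)=\prod_{j=1}^n\mu_j^{x_j}(1-\mu_j)^{1-x_j},$$
*where $1/2\ge\mu_1\ge\dots\ge\mu_n>0$.*

We call $\mu_j$ the *bias* of variable $j$. Any product distribution without constant variables takes this form after the variables are permuted and complemented. The assumption of [7] is the case $\mu_j=1/2$, $\alpha=2^np$, $\beta=2^nq$.

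Let $0<a_1\le1$ and $a_0\ge0$, and put
$$\gamma=\frac{\alpha a_0}{\beta a_1},\qquad \ell=\ln\frac1{a_1}.$$
We write $Q(r)$, $P_1(r)$ and $P_0(r)$ for the probabilities that $r$ appears. If $\gamma<1$, no pattern has both $P_1(r)\ge a_1$ and $P_0(r)\le a_0$, so every good rule is deceptive.

Let $[k]=\{1,\dots,k\}$, and define
$$w_j=-\ln(1-\mu_j),\qquad w(J)=\sum_{j\in J}w_j,\qquad \pi_k=\prod_{j>k}(1-\mu_j).$$
Then $\mu_j\le w_j\le\min\{2\mu_j,\ln2\}$, $\pi_n=1$ and $\pi_0=\max_xQ(x)$. We denote by $r_J$ the pattern that prescribes $0$ to every variable in $J$, so that $Q(r_J)=e^{-w(J)}$.

For $x>0$ and $0<\tau\le1$, define
$$
H_k(x)=\min_{\theta\ge0}\Big\{\theta x+\sum_{j\le k}\ln(1+e^{-\theta w_j})\Big\},\tag{2}
$$
$$k(\tau)=\min\{k\ge0:\pi_k\ge\tau\},\qquad \Lambda(\tau)=\ell+H_{k(\tau)}(\ell).$$
Thus $\Lambda(\tau)$ is computed by minimizing a convex function of one variable. We use three properties of $H_k$:
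$$|\{J\subseteq[k]:w(J)\le x\}|\le e^{H_k(x)},\tag{3}$$
$$H_k(x)\le H_k(y)\le (y/x)H_k(x)\quad\text{if }x\le y,\tag{4}$$
$$H_k(x)\ge\lfloor x/w_1\rfloor\ln2\quad\text{if }w([k])\ge x.\tag{5}$$
Every set counted in (3) contributes at least $1$ to $\sum_{J\subseteq[k]}e^{\theta(x-w(J))}$, which proves (3). Inequality (4) is immediate from (2). For (5), note that $k\ge x/w_1$ and that (3) counts all subsets of $[\lfloor x/w_1\rfloor]$.

Asymptotic statements refer to a sequence of instances in which $\alpha,\beta,\gamma$ are fixed, while $n,Q,a_1,m_1,m_0$ may vary. "With high probability" (w.h.p.) means with probability tending to $1$.

### 2.2 Upper Bounds on $P^*$ and $E^*$

We need the exponential moment bound in the following form.

**Theorem 1 (Chernoff [4])** *Let $N$ be binomial with parameters $m$ and $c$, let $a\ge0$, and let $0<M\le m$. The number $(z^{-a}e^{c(z-1)})^M$ is an upper bound on $\Pr(N\ge am)$ if $z\ge1$, and on $\Pr(N\le am)$ if $0<z\le1$. The latter bound also holds for $z=a=0$, with $0^0=1$.*

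The usual statement has $M=m$. Smaller $M$ are allowed because a probability is at most $1$.

The next theorem removes the variables $j>k$ from the entropy, at the price of replacing $\beta$ by $\beta\pi_k$.

**Theorem 2** *Let $0\le k\le n$ satisfy $\pi_k>\gamma$. For real numbers $M_1,M_0>0$, put*
$$u=\frac{a_1M_1+a_0M_0}{\alpha M_1+\beta\pi_kM_0},\qquad L=\ln\frac eu,\qquad I=a_1M_1\ln\frac{a_1}{\alpha u}+a_0M_0\ln\frac{a_0}{\beta\pi_ku},$$
*where $0\ln0=0$. If $m_1\ge M_1$ and $m_0\ge M_0$, then*
$$P^*\le\pi_k^{-1}\exp\big(L+H_k(L)-I\big).\tag{6}$$
*If $k=n$ and the right hand side is at most $1$, it also bounds $E^*$.*

**Proof.** We may assume $I\ge L+H_k(L)$. Call a pattern, possibly empty, *reduced* if it prescribes $0$ to no variable $j>k$. For a reduced $r$, obtain $\bar r$ by prescribing $0$ to all variables $j>k$ that $r$ leaves free. Then $Q(\bar r)\ge\pi_kQ(r)$.

Let $A_r$ be the event that $r$ is $a_1$-frequent and $\bar r$ is $a_0$-infrequent. If we delete from a good rule its zeros at positions $j>k$, we obtain a reduced $r$ for which $A_r$ holds. Hence $P^*\le\sum_r\Pr(A_r)$, summed over the reduced patterns. For $k=n$, the same sum bounds $E^*$.

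Put $z_1=a_1/(\alpha u)$ and $z_0=a_0/(\beta\pi_ku)$. From $\pi_k>\gamma$ and the definition of $u$,
$$z_0<1<z_1,\qquad \alpha M_1(z_1-1)+\beta\pi_kM_0(z_0-1)=0.$$
Let $y=Q(r)$. Since $P_1(r)\le\alpha y$ and $P_0(\bar r)\ge\beta\pi_ky$, Theorem 1 gives
$$\Pr(A_r)\le\big(z_1^{-a_1}e^{\alpha y(z_1-1)}\big)^{M_1}\big(z_0^{-a_0}e^{\beta\pi_ky(z_0-1)}\big)^{M_0}=e^{-I}.$$
If $y<e^{-L}$, we instead use the true examples alone, with $z=a_1/(\alpha y)>1$:
$$\Pr(A_r)\le(e\alpha y/a_1)^{a_1M_1}=(e^Ly/z_1)^{a_1M_1}\le e^{-I}(e^Ly)^{a_1M_1}.$$

Let $\theta$ attain the minimum in $H_k(L)$. Then
$$(1+\theta)L\le I\le a_1M_1\ln z_1\le a_1M_1L,$$
so $1+\theta\le a_1M_1$. The two bounds therefore imply $\Pr(A_r)\le e^{-I}(e^LQ(r))^{1+\theta}$ for every reduced $r$. Finally,
$$
\sum_rQ(r)^{1+\theta}=\prod_{j\le k}\big(1+\mu_j^{1+\theta}+(1-\mu_j)^{1+\theta}\big)\prod_{j>k}\big(1+\mu_j^{1+\theta}\big)\le\pi_k^{-1}\prod_{j\le k}(1+e^{-\theta w_j}),
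$$
because $\mu_j^\theta\le(1-\mu_j)^\theta$ and $1+\mu_j\le(1-\mu_j)^{-1}$. This proves (6). $\square$

We restate the bound with margins as in (1).

**Corollary 1** *Let $0\le k\le n$, $0<\varepsilon\le1$, $0<t<a_1$ and $0<s\le\beta\pi_k(a_1-t)/\alpha-a_0$. Put*
$$L=\ln\frac{e\alpha}{a_1-t},\qquad \Gamma=L+H_k(L)+\ln\frac1{\pi_k\varepsilon}.$$
*If $m_1\ge2a_1\Gamma/t^2$ and $m_0\ge2(a_0+s)\Gamma/s^2$, then $P^*\le\varepsilon$. If moreover $k=n$, then $E^*\le\varepsilon$.*

**Proof.** Since $(a_0+s)/s^2$ decreases in $s$, we may assume that $s$ equals its upper bound. Choose $M_1,M_0$ with $M_1t=M_0s=\min\{m_1t,m_0s\}$. In Theorem 2 we then have $u=(a_1-t)/\alpha$ and
$$I=M_1D(a_1,a_1-t)+M_0D(a_0,a_0+s),$$
where
$$D(x,y)=x\ln\frac xy-x+y\ge\frac{(x-y)^2}{2\max\{x,y\}}.$$
Either $M_1=m_1$ or $M_0=m_0$, so $I\ge\Gamma$. $\square$

For uniform $Q$ and $k=n$, the choice $\theta=\log_2n$ gives $\Gamma\le(k_0+3)\ln(2n)-\ln\varepsilon$. This removes the term $n\ln(2n)$ from (1). That special case is only a careful union bound. The freedom to take $k<n$ is what allows lower bounds of the same form for general biases.

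### 2.3 Lower Bounds on $P^*$

Suppose that $\pi_0<1/\alpha$. Let $J_0$ be the shortest initial segment of $[n]$ with $Q(r_{J_0})<1/\alpha$, and let $S$ be the set of vectors in which $r_{J_0}$ appears. Then $1/(2\alpha)\le Q(S)<1/\alpha$.

The *extremal domain* has $P_1=\alpha Q$ and $P_0=\beta Q$ on $S$, and
$$P_1=\frac{1-\alpha Q(S)}{1-Q(S)}\,Q,\qquad P_0=\frac{1-\beta Q(S)}{1-Q(S)}\,Q$$
outside $S$. It satisfies Assumption 2, and it equals $(Q,Q)$ if $\alpha=\beta=1$. Under both distributions, the variables outside $J_0$ have their law under $Q$ and are independent of those in $J_0$.

We first construct many patterns that rarely appear together.

**Theorem 3** *Fix $0\le\zeta<1$. Suppose that $\ell\to\infty$, $w_kH_k(\ell)\to\infty$ and $\ell\le(\zeta+o(1))w([k])$, and let $v=\Theta(a_1)$. Then there is eventually a family $\mathcal F$ of sets $J$ with $J_0\subseteq J\subseteq[k]$ such that*

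(a) $(1-\zeta-o(1))H_k(\ell)\le\ln|\mathcal F|\le H_k(\ell)$;

(b) $v\le Q(r_J)<v/(1-\mu_1)$ *for all* $J\in\mathcal F$;

(c) $Q(r_{J\cup J'})=o(a_1)$, *uniformly over distinct* $J,J'\in\mathcal F$.

**Proof.** Let $i$ be least with $w([i])>\ln(1/v)$. We reserve $[i]$ for adjusting the probabilities. We have $w([i])=\ell+O(1)$, so $i<k$. As the weights are nonincreasing,
$$i/k\le w([i])/w([k])\le\zeta+o(1).$$
Define $H'$ by (2), with the sum restricted to $i<j\le k$. The summands are nondecreasing in $j$, so $H'\ge(1-i/k)H_k$.

*Counting.* Put $\ell'=\ell-3\sqrt\ell$, and let $\theta'$ attain the minimum in $H'(\ell')$. Choose $J\subseteq[k]\setminus[i]$ with probability proportional to $e^{-\theta'w(J)}$. Its elements are then chosen independently. By the optimality of $\theta'$, the mean of $w(J)$ is at most $\ell'$, with equality if $\theta'>0$. Its variance is at most $\ell$, because $w_j\le1$.

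Hence, with probability at least $3/4$, $w(J)$ is within $2\sqrt\ell$ of its mean. Each such $J$ has $w(J)\le\ell-\sqrt\ell$, and its probability is at most $\exp(-H'(\ell')+2\theta'\sqrt\ell)$. Since $\theta'\le H'(\ell')/\ell'$, it follows from (4) that at least
$$\exp\big((1-\zeta-o(1))H_k(\ell)\big)$$
subsets of $[k]\setminus[i]$ have weight at most $\ell-\sqrt\ell$.

*Separating.* Put $K=\min\{\ell,w_kH_k(\ell)\}^{1/3}$, so that $K\to\infty$. Let $\theta$ attain the minimum in $H_k(\ell)$, and substitute $\theta+K/w_k$ in the definition of $H_k(K)$. Since $\ln(1+e^{-K}y)\le2e^{-K}\ln(1+y)$ for $0\le y\le1$, we get
$$H_k(K)\le\frac K\ell H_k(\ell)+\frac{K^2}{w_k}+2e^{-K}H_k(\ell)=o(H_k(\ell)).$$
By (3), each $J$ has at most $e^{H_k(K)}$ sets $J'$ with $w(J\triangle J')\le K$. A greedy choice among the sets counted above therefore gives a family in which distinct members have $w(J\triangle J')>K$ and the lower bound in (a) holds. The upper bound in (a) follows from (3).

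*Adjusting.* Add to each member the longest initial segment of $[i]$ that keeps its weight at most $\ln(1/v)$. This segment is shorter than $[i]$, which gives (b). Its weight is at least $\sqrt\ell-O(1)$, so it contains $J_0$. Symmetric differences do not shrink, and the weights of any two members now differ by less than $\ln2$. Hence $w(J'\setminus J)\ge(K-\ln2)/2$, which gives (c). $\square$

Next we select one member of such a family. The pairwise correlations may be too large for a second moment argument on the whole data set, so we apply that argument to small blocks in turn.

**Theorem 4** *Let $a_1\to0$, let $\phi\in(0,1]$ be fixed, and let $\mathcal F$ be a finite set. Let independent examples be divided into $R$ blocks of size $O(1/a_1)$. Assume the following, uniformly over examples, blocks and members of $\mathcal F$.*

(a) *Each example determines a set of members that it "hits". It hits a given member with probability $O(a_1)$, and two given distinct members with probability $o(a_1)$.*

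(b) *Whether a member "passes" a block is determined by which examples of that block hit it. It passes with probability at least $\phi$.*

*If $|\mathcal F|(\phi/2)^R\to\infty$, then w.h.p. some member passes all but $o(R)$ blocks and is hit $o(R)$ times in the blocks that it does not pass.*

**Proof.** Consider two distinct members. For one example, the joint law of their hit indicators is within $o(a_1)$ of the product of its marginals in total variation. Summing over a block, we see that their passing events have covariance at most some $\xi=o(1)$. Enlarge $\xi$, keeping it $o(1)$, so that $|\mathcal F|(\phi/2)^R\ge1/\xi$.

Process the blocks in order, starting with $\mathcal G=\mathcal F$. If at least $\phi|\mathcal G|/2$ members of $\mathcal G$ pass the current block, keep those members. Otherwise call the block *bad*, and keep the members that are hit at most $2\bar N$ times in it, where $\bar N$ is the average number of hits over $\mathcal G$. At least half of the members have this property. Each step keeps a fraction at least $\phi/2$, so $|\mathcal G|\ge1/\xi$ throughout.

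Condition on the earlier blocks. The passing fraction has mean at least $\phi$ and variance at most $1/|\mathcal G|+\xi\le2\xi$. The block is therefore bad with probability at most $8\xi/\phi^2$. Jensen's inequality and (a) give $\mathbb E\bar N^2=O(1)$, so the Cauchy–Schwarz inequality yields
$$\mathbb E\big[(1+2\bar N)\mathbf 1_{\rm bad}\big]=O(\sqrt\xi).$$
By Markov's inequality, the sum of $1+2\bar N$ over the bad blocks is w.h.p. at most $\xi^{1/4}R$. Any member of the final $\mathcal G$ then has the required properties. $\square$

We can now prove the lower bound. It makes no regularity assumption on the sequence of biases.

**Theorem 5** *Fix $\gamma\in(0,1)$ and $\delta\in(0,1/4]$, and put $\tau_-=(1-\delta)(1-\mu_1)\gamma$. Suppose that $a_1\le1/5$, $\pi_0\le a_1a_0$, and*
$$a_1m_1\to\infty,\qquad a_1m_0\to\infty,\qquad a_1m_0=o(\Lambda(\tau_-)).$$
*Then $P^*\to1$ in the extremal domain.*

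**Proof.** The extremal domain exists because $a_1a_0<1/\alpha$. Put $k=k(\tau_-)$, $\lambda=a_1m_0$ and $v=(1+\delta)a_1/\alpha$. Since $\tau_-\ge3\gamma/8$,
$$Q(r_{[k]})=\frac{\pi_0}{\pi_k}\le\frac{8a_1^2}{3\alpha}<v\le\frac{Q(S)}2.\tag{7}$$
In particular $k\ge1$, and so $\pi_{k-1}<\tau_-$.

Using only the false examples, we shall find $J\supseteq J_0$ such that $r_J$ is $a_0$-infrequent and $Q(r_J)\ge(1-o(1))v$. Then $P_1(r_J)\ge(1+\delta-o(1))a_1$. The true examples are independent of $J$ and $a_1m_1\to\infty$, so Chebyshev's inequality shows that $r_J$ is w.h.p. also $a_1$-frequent. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\lambda w_k\to0$.* Let $i$ be largest with $Q(r_{[i]})\ge v$. By (7), $J_0\subseteq[i]$ and $i<k$. Moreover $Q(r_{[i]})<v/(1-\mu_1)$. The number of false examples that vanish on $[i]\cup\{k,\dots,n\}$ is binomial with mean at most
$$\frac{m_0\beta v\tau_-}{1-\mu_1}=(1-\delta^2)a_0m_0.$$
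As $a_0m_0\to\infty$, this number is w.h.p. at most $a_0m_0$.

Every other false example that vanishes on $[i]$ has a $1$ at some position $j\ge k$. Form $J$ by adding to $[i]$ one such position for each of these examples. Then $r_J$ appears in none of them. Their expected number is $O(\lambda)$, so the expected added weight is $O(\lambda w_k)=o(1)$. Hence $Q(r_J)\ge(1-o(1))v$ w.h.p.

*Case 2: $\lambda w_k$ is bounded away from $0$, and $\ell\to\infty$.* By (7), $w([k])\ge2\ell-O(1)$. Thus (5) gives $\Lambda(\tau_-)=O(H_k(\ell))$. It follows that $\lambda=o(H_k(\ell))$ and $w_kH_k(\ell)\to\infty$. Take $\mathcal F$ from Theorem 3 with $\zeta=1/2$.

Divide the false examples into $R=\lceil\lambda\rceil$ blocks of nearly equal size. An example hits $J$ if $r_J$ appears in it, and $J$ passes a block if it is not hit there. The passing probability is at least $(1-O(a_1))^{\lceil1/a_1\rceil}$, which is bounded away from $0$. Since $R=o(\ln|\mathcal F|)$, Theorem 4 applies. It gives w.h.p. a set $J\in\mathcal F$ such that $r_J$ appears in $o(\lambda)=o(a_0m_0)$ false examples.

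*Case 3: $\lambda w_k$ is bounded away from $0$, and $\ell$ is bounded.* Now $a_0$ is bounded away from $0$, $m_0=o(H_k(\ell))$, and $1/w_k=O(m_0)$. For $y=2^{-i}\ln2$ with $i=0,1,\dots$, let $N_y$ be the size of the class $\{j\le k:y/2<w_j\le y\}$. Let $B\ge0$ be least such that $yN_y\le e^{Bm_0y}$ for all these $y$.

Take $\theta=2Bm_0$ in (2). Each nonempty class has $y\ge w_k$ and contributes at most $N_ye^{-\theta y/2}\le1/y$. Hence
$$H_k(\ell)\le2Bm_0\ell+2/w_k=O((B+1)m_0),$$
which forces $B\to\infty$. Fix a class that attains $B$. As $m_0y$ is bounded away from $0$,
$$yN_y\to\infty,\qquad m_0y=o(\ln(yN_y)).\tag{8}$$
At most $O(1/y)=o(N_y)$ variables of this class lie in $J_0$, and we discard them.

Condition on which false examples lie in $S$. Their number $m$ is w.h.p. $\Theta(m_0)$. Fix a constant $A\ge1$, and put $g=\min\{m,\lceil Amy\rceil\}=O(my)$. Call a variable of the class *strong* if it equals $1$ in at least $g$ of these examples. The variables are strong independently. Since $\mu_j\ge y/4$, each is strong with probability at least
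$$\binom mg\mu_j^g(1-\mu_j)^m\ge\Big(\frac{my}{4g}\Big)^ge^{-my}\ge e^{-O(my)}=(yN_y)^{-o(1)},$$
where we used (8). The expected number of strong variables is thus at least $(yN_y)^{1-o(1)}/y$. So w.h.p. there are at least $d=(\ln2)/y$ of them, and $d$ is an integer.

Form $J$ by adding the first $d$ strong variables to $J_0$. By (7), $Q(r_J)\ge Q(S)/2\ge v$. Given the number of ones of each variable, the positions of those ones are uniform and independent across variables. Hence $r_J$ appears in a given one of the $m$ examples with probability at most $(1-g/m)^d\le2^{-A}$. By Markov's inequality, $r_J$ fails to be $a_0$-infrequent with probability at most $2^{-A}/a_0$. Since $A$ is arbitrary, $P^*\to1$. $\square$

### 2.4 The Needed Data Size

Combining the two subsections gives the main theorem.

**Theorem 6** *Let $0<\beta\le1\le\alpha$, $\gamma,\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$, with $(1+\delta)\gamma<1$. There is a constant $C=C(\alpha,\beta,\gamma,\delta,\varepsilon)$ such that the following holds for all $n$, all biases and all $a_1\le1/5$, where*
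$$a_0=\gamma\beta a_1/\alpha,\qquad \tau_+=(1+\delta)\gamma,\qquad\tau_-=(1-\delta)(1-\mu_1)\gamma.$$

(i) *In every domain satisfying Assumption 2, $P^*\le\varepsilon$ whenever*
$$\min\{m_1,m_0\}\ge \frac{C\,\Lambda(\tau_+)}{a_1}.$$

(ii) *If $\pi_0\le a_1a_0$, then in the extremal domain $P^*\ge1-\varepsilon$ whenever*
$$m_1\ge\frac C{a_1}\qquad\text{and}\qquad\frac C{a_1}\le m_0\le\frac{\Lambda(\tau_-)}{C\,a_1}.$$

**Proof.** For (i), apply Corollary 1 with $k=k(\tau_+)$, $t=\delta a_1/3$ and $s=\delta a_0/3$. These margins are allowed because $(1+\delta)(1-\delta/3)\ge1+\delta/3$. We have $L=\ell+O(1)$, $\ell\ge1$ and $\pi_k\ge\gamma$, so (4) gives $\Gamma=O(\Lambda(\tau_+))$.

If (ii) failed for arbitrarily large $C$, the counterexamples would form a sequence contradicting Theorem 5. $\square$

Finally, we give conditions under which Theorem 2 is sharp, including its leading constant and the factor $\pi_k$ in $I$. We set $\mu_{n+1}=0$.

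**Theorem 7** *Fix $0<\gamma<\pi\le1$, $\rho>0$ and $\varepsilon\in(0,1)$. Suppose that*
$$a_1\to0,\qquad\mu_1\to0,\qquad\frac{\ln(1/\pi_0)}{\ell}\to\infty,\qquad\frac{\beta m_0}{\alpha m_1}\to\rho,\qquad a_1m_1\to\infty.$$
*Suppose also that there are indices $k$ such that, with $H=H_k(\ell)$,*
$$\pi_k\to\pi,\qquad\mu_kH\to\infty,\qquad\mu_{k+1}H\to0.$$
*Put*
$$\kappa=(1+\gamma\rho)\ln\frac{1+\pi\rho}{1+\gamma\rho}-\gamma\rho\ln\frac\pi\gamma.$$
*If $m_1\ge(1+\varepsilon)H/(\kappa a_1)$, then $P^*\to0$ in every domain satisfying Assumption 2. If $m_1\le(1-\varepsilon)H/(\kappa a_1)$, then $P^*\to1$ in the extremal domain.*

**Proof.** Put $y=(1+\gamma\rho)/(1+\pi\rho)<1$. With $D$ as in the proof of Corollary 1,
$$\kappa=D(1,y)+D(\gamma\rho,\pi\rho y)>0.$$
We have $w([k])=\ln(\pi_k/\pi_0)$, so $w([k])/\ell\to\infty$. Since $w_1\to0$, (5) gives $\ell=o(H)$.

Apply Theorem 2 with $M_1=m_1$ and $M_0=m_0$. Then $u\sim ya_1/\alpha$, $I\sim\kappa a_1m_1$ and $L=\ell+O(1)$. By (4), $L+H_k(L)\sim H$. This proves the first claim.

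For the second claim, take $\mathcal F$ from Theorem 3 with $\zeta=0$ and $v=ya_1/\alpha$. Then $\ln|\mathcal F|\sim H$, and $Q(r_J)\sim v$ uniformly on $\mathcal F$. A true example hits $J$ if $r_J$ appears in it. A false example hits $J$ if it vanishes on $J\cup\{k+1,\dots,n\}$.

For a large constant $T$, divide the examples of each label as evenly as possible among $R=\lceil a_1m_1/T\rceil$ blocks. The numbers of true and false hits of $J$ in a block converge, uniformly, to independent Poisson variables with means $Ty$ and $T\pi\rho y$. Say that $J$ passes the block if it has at least $T+1$ true hits and at most $\gamma\rho T-1$ false hits.

By Stirling's formula, the limiting probability of passing is at least $\exp(-\kappa T-O(\ln T))$. We can therefore fix $T$, and an eventual lower bound $\phi$ on the passing probability, with $\ln(2/\phi)\le(1+\varepsilon)\kappa T$. Then
$$R\ln(2/\phi)\le(1-\varepsilon^2+o(1))H,$$
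so Theorem 4 applies. Note that $a_0m_0=(\gamma\rho T+o(1))R$. Thus w.h.p. some $J\in\mathcal F$ has at least $(1+1/T-o(1))a_1m_1$ true hits and at most $a_0m_0$ false hits.

It remains to exclude the other false examples in which $r_J$ appears. For each member of $\mathcal F$, the number of false examples in which its pattern appears is binomial with mean $O(H)$. By Theorem 1 with $z=e$, and since $|\mathcal F|\le e^H$, w.h.p. all these numbers are $O(H)$.

For each false example in which $r_J$ appears but which does not hit $J$, add to $J$ one position $j>k$ where that example has a $1$. The added biases sum to $O(H\mu_{k+1})=o(1)$. No choice so far has used the coordinates $j>k$ of the true examples, and these are independent of all other data. So each true hit is lost with conditional probability $o(1)$. By Markov's inequality, w.h.p. only a fraction $o(1)$ of the true hits is lost, and the resulting pattern is a good rule. $\square$

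## 3 Case Studies

We evaluate the bounds for three families of biases, under the conditions of Theorem 6, including $\pi_0\le a_1a_0$. We say that the needed size has order $M$ if both $\Lambda(\tau_-)/a_1$ and $\Lambda(\tau_+)/a_1$ are $\Theta(M)$.

### 3.1 Equal Biases

Let $\mu_j=\mu$ for all $j$. Then $H_k(\ell)=k\,h(\min\{1/2,\ell/(kw_1)\})$, where $h$ is the binary entropy in nats. Both cutoffs $k=k(\tau_\pm)$ satisfy $kw_1\ge nw_1-O(1)$, and $kw_1\ge\ell$ by (7). Hence the needed size has order
$$\frac{\ell}{a_1\mu}\ln\Big(2+\frac{n\mu}{\ell}\Big).$$

### 3.2 Power Laws

Fix $z>1$, and let $\mu_j=\min\{1/2,(A/j)^z\}$ with an integer $A\ge2\ln(1/(a_1a_0))$ and $n\ge A^{z/(z-1)}$. A vector drawn from $Q$ has $\Theta(A)$ ones on average.

Summing the tail of the biases gives $k=\Theta(A^{z/(z-1)})$ for both cutoffs. The variables $k/2<j\le k$ have total weight $O(1)$, so (3) and (4) give $H_k(\ell)=\Omega(k)$. Also $H_k(\ell)\le k\ln2$ and $\ell\le A$. The needed size therefore has order
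$$\frac{A^{z/(z-1)}}{a_1},$$
independently of $n$.

The expectation behaves differently. Take $P_1=P_0=Q$, fix $A$ and let $n\to\infty$, so that $\pi_0$ stays bounded away from $0$. The patterns $r_J$ with $1\in J$ show that
$$E^*\ge2^{n-1}\pi_0^{m_1}2^{-m_0}.$$
The criterion $E^*\le1$ thus requires $m_1+m_0=\Omega(n)$.

### 3.3 Many Very Rare Variables

Fix $a_1$ and $k$ variables with $Q(r_{[k]})\le a_1a_0$. Append $n-k$ variables with a common bias, chosen so that $\pi_k$ equals a fixed $\pi\in(0,1)$, and let $n\to\infty$.

If $\pi>\gamma$, then $k(\tau_+)\le k$ for small $\delta$, and a size independent of $n$ suffices. If $\pi<(1-\mu_1)\gamma$, then for small $\delta$ both cutoffs retain $\Theta(n)$ appended variables of total weight $O(1)$. The needed size then has order $n/a_1$. So a constant-factor change of $a_0/a_1$ can change the needed size by an unbounded factor.

Theorem 7 refines the case $\pi>\gamma$. Let the first $k$ variables now have a common bias $\mu\to0$, with $a_1\to0$ and $k\mu/\ell\to\infty$. Then $H\sim(\ell/\mu)\ln(k\mu/\ell)$. If the appended bias is $o(1/H)$ and $\beta m_0/(\alpha m_1)\to\rho$, deceptive rules disappear from the extremal domain at
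$$m_1\sim\frac{\ell\ln(k\mu/\ell)}{\kappa a_1\mu}.$$
The appended variables enter this expression only through the value of $\pi$ in $\kappa$.

## 4 Conclusion

We extended the bound of Haraguchi and Yagiura from the uniform distribution to every product reference distribution. For fixed density bounds, fixed $\gamma\in(0,1)$, $a_1\le1/5$ and $\max_xQ(x)\le a_1a_0$, we also proved a lower bound given by the same entropy $\Lambda$. The rarest variables can be left out of this entropy as long as the probability that they all vanish exceeds $\gamma$ by a fixed factor.

Three cases remain open. Our upper bounds in Section 2.2 allow $a_0=0$, but our lower bounds do not. Theorem 6 does not determine the order when $\Lambda(\tau_+)/\Lambda(\tau_-)$ is unbounded. The leading constant is obtained only under the conditions of Theorem 7.
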